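# READING MEMORY BACK OUT: GATE GROWTH AND THE TIGHTNESS OF CAUSAL-CUT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent bound limits the outputs of a prompted language model by the number of distinguishable states it retains. We study how far this bound can be improved. For a contractive affine recurrence with token-dependent coefficients and an o-minimal readout, we prove that the exponential growth rate of its outputs is at most that of the products of its transition matrices. Consequently, a fixed model with one Gated Linear Attention (GLA) or Mamba layer, and otherwise only standard finite-window layers, greedily generates $2^{o(n)}$ outputs of length $n$. This holds over all prompts and in exact real arithmetic, with a non-explicit $o(n)$ that depends on the model. In contrast, one Gated DeltaNet layer or two GLA layers can generate every string. We also construct a fixed two-layer GLA model, with position-wise maps built from arithmetic, exp, log and sign tests, that nearly attains the memory bound. As the resolution $\rho$ tends to zero, its robustly accessible outputs match the packing exponent of its complete state to within two.

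## 1 INTRODUCTION

A recurrent language model keeps a prompt as a state of fixed size. To reproduce a long target, it must store the target in that state and then recover it one token at a time. Counting states measures only the first of these abilities.

Anonymous (2026) makes this count at a *causal cut* between prompt processing and generation. Their joint bound limits the robustly accessible outputs by the packing numbers of the prompts and the retained states. They specialize the memory term to GLA and show that the same formula covers Gated DeltaNet. The bound also admits a model-side term, but the one they import requires finite-precision assumptions on a transformer. They give no such term for GLA, and no model that attains the memory term. We supply both.

Consider how a model would print the digits of a stored number. It must compare the number with a threshold determined by the digits already printed, and the *earliest* digits carry the most weight. A contractive memory weights the *latest* tokens most. We show that its additive writes cannot sustain such a search, however the readout combines them using standard operations. A positive output rate requires exponentially many distinct products of transition matrices. Diagonal gates commute, so one diagonal layer has only polynomially many.

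Our contributions are:

- We prove a model-side bound with no precision assumption (Theorem 4.1). A fixed model with one contractive diagonal recurrent layer, and otherwise only standard finite-window layers, has $2^{o(n)}$ accessible outputs (Corollary 4.2).
- We show that one Gated DeltaNet layer, or two GLA layers, can generate all strings (Proposition 5.1). GLA and Gated DeltaNet therefore differ exponentially at depth one, although they share a memory bound.
- We construct a two-layer GLA model with elementary position-wise maps that attains the memory bound to within two in the exponent of $1/\rho$ (Theorem 5.2).

## 2 Related work

**Accessibility and copying.** Meyer et al. (2026) bound accessible outputs under finite precision, and Jelassi et al. (2024) bound copying for models with finitely many states. Anonymous (2026) uses robustness in place of finite precision. All three bounds become vacuous as the resolution improves. VC-dimension arguments apply to real-valued sequence models on one-pass tasks such as indexing (Kozachinskiy et al., 2026). They do not by themselves limit generation, where each query depends on earlier answers. Thresholds have VC dimension one, yet binary search with thresholds produces every string.

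**Diagonal and delta-rule recurrences.** Depth and commutativity are known to govern state tracking in linear recurrent models (Merrill et al., 2024; Shakerinava et al., 2026). Those results concern functions of an external input. We count the strings that a model generates from its own feedback.

**Piecewise affine dynamics.** Greedy decoding from an affine recurrence is a piecewise affine map. Buzzi (2001) proved that piecewise isometries with polyhedral pieces have zero entropy. The closest work to ours is by Kruglikov & Rypdal (2006a;b), who extend this to conformal contractions and exhibit a non-conformal contraction with positive entropy. Their general bound assumes polyhedral pieces and is proportional to the spread of contraction rates, so it does not vanish for unequal diagonal gates. Theorem 4.1 allows both unequal rates and curved pieces. The examples in Proposition 5.1 adapt their positive-entropy mechanism.

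**Tools.** Our proof combines the random sampling argument of Clarkson & Shor (1989), distal cell decompositions (Chernikov et al., 2020), and the classical ergodic-theory device of conditioning on a tail σ-algebra. Storing strings in the digits of a real state is standard (Siegelmann & Sontag, 1995).

## 3 Retained states and their readouts

**Setting.** We follow Anonymous (2026). A prompt in $\mathcal P_m\subseteq\mathbb R^{dm}$ produces a complete retained state, and $\mathcal M_m$ is the set of these states. After the cut, step $t\ge0$ consumes token $y_t$ and emits $y_{t+1}$, where $y_0$ is a fixed delimiter. Decoding is greedy with fixed tie-breaking, the vocabulary is finite, and arithmetic is exact. Logarithms are base two unless a base is shown.

For a target alphabet of size $K\ge2$, let $\mathcal A^0_{m,n}$ be the set of length-$n$ targets generated by some prompt. A target lies in $\mathcal A^{\varepsilon,\rho}_{m,n}$ if, for some $p\in\mathcal P_m$, it is generated by every prompt within $\varepsilon/2$ of $p$ and by every state within $\rho$ of the state of $p$. Distances are Euclidean. The joint bound of Anonymous (2026, Theorem 4.1) is

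$$|\mathcal A^{\varepsilon,\rho}_{m,n}|\le\min\{\mathsf{Pack}_{>\varepsilon}(\mathcal P_m),\ \mathsf{Pack}_{>\rho}(\mathcal M_m),\ K^n\},\tag{1}$$

where $\mathsf{Pack}_{>\rho}$ is the largest size of a subset with pairwise distances above $\rho$. Let $L_{50}(\rho)$ be the supremum of the lengths $n$ with $|\mathcal A^{\rho,\rho}_{m,n}|\ge K^n/2$.

**Recurrent blocks.** A block holds $S\in\mathbb R^{d_k\times d_v}$, which is zero before the prompt, and outputs $q^\top S$. GLA (Yang et al., 2024) and Gated DeltaNet (Yang et al., 2025) update it by

$$S\leftarrow\mathrm{Diag}(\alpha)S+kv^\top\qquad\text{and}\qquad S\leftarrow\alpha(I-\beta kk^\top)S+\beta kv^\top,$$

respectively. In the second update, $\alpha$ is a scalar, $\|k\|=1$ and $0\le\beta\le1$. Position-wise maps compute the gates, keys, values and queries, and a residual stream passes each layer's input forward.

**Definition 3.1 (Tame maps).** Fix an o-minimal expansion of the real exponential field. A set or map is *tame* if it is definable in this structure. A map is *elementary* if it is built from finitely many real constants, arithmetic operations, exponentials, logarithms and sign tests.

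Elementary maps are tame (Wilkie, 1996). They include ReLU and SwiGLU networks of any size, normalization, softmax and greedy token selection. We use three standard facts (van den Dries, 1998). Tame sets are closed under Boolean operations and quantification. They are Borel. In a tame family of subsets of $\mathbb R$, each member is a union of boundedly many points and intervals.

**Definition 3.2 (Affine generator).** An affine generator has a finite alphabet $\Sigma$, matrices $A_a\in\mathbb R^{D\times D}$ and vectors $b_a\in\mathbb R^D$ for $a\in\Sigma$, and a readout $F:\Sigma\times\mathbb R^D\to\Sigma$. It evolves by

$$y_{t+1}=F(y_t,x_t),\qquad x_{t+1}=A_{y_{t+1}}x_t+b_{y_{t+1}}.\tag{2}$$

Let $\mathcal W_n$ be the set of words $y_1\cdots y_n$ generated from all starting pairs $(y_0,x_0)\in\Sigma\times\mathbb R^D$. The *gate growth* $G_n$ is the number of distinct products $A_{a_n}\cdots A_{a_1}$.

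## 4 A model-side bound from gate growth

### 4.1 The output rate of a contractive generator

Subwords of generated words are themselves generated. Hence $|\mathcal W_n|$ is submultiplicative, and the limit below exists.

**Theorem 4.1 (Gate-growth bound).** *If $F$ is tame and $\max_a\|A_a\|_{\rm op}<1$, then*

$$\lim_{n\to\infty}\frac{\log|\mathcal W_n|}{n}\ \le\ \inf_{B\ge1}\frac{\log G_B}{B}.\tag{3}$$

*If the matrices also commute, then $G_B\le(B+1)^{|\Sigma|}$ and $|\mathcal W_n|=2^{o(n)}$.*

The writes $b_a$ do not appear in (3). This is the difficulty, because the affine maps $x\mapsto A_ax+b_a$ can have exponentially many compositions even when all $A_a$ are equal. The state can then record the entire output history.

The proof splits the state into a stationary part, determined by past tokens, and a gate product applied to one unknown vector. We reveal the gate products over blocks of length $B$, at a cost of $\log G_B$ bits per block. A further $O(\log n)$ bits about the unknown vector then predict almost every block from the past. Appendix A gives the full argument.

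### 4.2 Models with one recurrent layer

Call a layer *local* if its output is a fixed tame function of its inputs in a bounded window ending at the current position. Examples are feedforward layers, short convolutions, and sliding-window attention with relative or no positional encoding.

A *model with one recurrent layer* consists of finitely many local layers and one layer with state $x_t=A_tx_{t-1}+b_t$. Here $A_t$ and $b_t$ depend on that layer's current input, and its output is a tame function of this input and $x_t$. The state may contain any number of heads.

**Corollary 4.2 (One diagonal layer).** *Fix a model with one recurrent layer. Suppose that the transition matrices arising from windows of tokens commute and have operator norm below one. Then*

$$\Big|\bigcup_m\mathcal A^0_{m,n}\Big|\le2^{o(n)}.$$

*In particular, $L_{50}(\rho)$ is bounded by a constant that depends on the model but not on $m$ or $\rho$.*

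*Proof.* Let $N$ bound the total look-back of the local layers. For $t\ge N$, the input of the recurrent layer depends only on $y_{t-N},\dots,y_t$. For $t\ge2N$, the token $y_{t+1}$ is a tame function of $\tilde y_t=(y_{t-2N},\dots,y_t)$ and $x_{t-N},\dots,x_t$. Given $\tilde y_t$, these states are affine functions of $\tilde x_t=x_{t-N}$.

Thus, from step $2N$ on, $(\tilde y_t,\tilde x_t)$ follows an affine generator that does not depend on the prompt. Its readout is tame and its matrices are commuting contractions. The number of outputs is at most a constant times $|\mathcal W_{n-2N}|$, and Theorem 4.1 applies. □

For GLA and Mamba (Gu & Dao, 2024), the hypothesis holds for every choice of weights. Their gates are diagonal with entries in $(0,1)$, and there are only finitely many token windows. No contraction is needed while the prompt is processed. Such a model therefore copies a uniformly random string of length $n$ with probability at most $K^{-n+o(n)}$, even with infinite precision.

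**Comparison with the joint bound.** Suppose $\mathcal P_m$ and $\mathcal M_m$ each contain a nonconstant curve. Then the right side of (1) equals $K^n$ once $\varepsilon,\rho\le cK^{-n}$, for a constant $c>0$. Corollary 4.2 lowers it to $2^{o(n)}$.

### 4.3 The assumptions are needed

Take $\Sigma=\{0,\dots,K-1\}$. Each of the following generators has $G_n=1$ and prints the base-$K$ digits of an arbitrary number.

- Without contraction, use $x\leftarrow K(x-y)$ with readout $\lfloor x\rfloor$ on $[0,K)$.
- Without tameness, use $(u,z)\leftarrow(u,z)/K$ with readout $\lfloor z/u^2\rfloor\bmod K$.

Nor can $2^{o(n)}$ be replaced by a constant. Comparing two coordinates with gates $1/2$ and $1/4$ produces all the words $1^j0^{n-j}$.

## 5 Models that attain the memory bound

In this section the vocabulary is $\{0,\dots,K-1\}$, the delimiter is $0$, and $\mathcal P_m=[-1,1]^{dm}$. We fix any $\gamma\in(0,1)$. No model depends on $n$, $\varepsilon$ or $\rho$.

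### 5.1 The delta rule or a second layer

A contraction can shrink every vector while expanding angles (Kruglikov & Rypdal, 2006b). Both examples below use this effect, and the second is essentially their example written as two GLA layers.

**Proposition 5.1 (Full output rate).** *There is a one-layer Gated DeltaNet with two $2\times1$ heads, and a two-layer GLA model with $1\times1$ states, such that each satisfies*

$$|\mathcal A^{\varepsilon,\rho}_{1,n}|=K^n\qquad\text{whenever }\varepsilon,\rho\le(6K)^{-n-2}.$$

*Both have retention gates at most $\gamma$ and logits linear in the block outputs.*

*Proof for Gated DeltaNet.* Let $k_a$ be the unit vector at angle $\varphi_a=(a+\frac12)\pi/(4K)$, and put $\beta=1-1/(6K)$. An input $(k,v)\in\mathbb R^3$ gives both heads the key $k/\|k\|$, the value $v$ and the gate $\gamma$. Token $a$ is embedded as $(k_a,0)$, so it acts by $A_a=\gamma(I-\beta k_ak_a^\top)$. The heads use queries $e_1$ and $e_2$. Their outputs form a vector $s$, and the logit of $a$ is $\langle k_a,s\rangle$.

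The map $A_a^{-1}$ multiplies the tangent of the angle from $k_a$ by $1/(6K)$. It therefore sends every direction in $[0,\pi/4]$ to within $\pi/(16K)$ of $\varphi_a$, and hence back into $[0,\pi/4]$. Given a target, take $s_n$ to be a positive multiple of $k_0$, and set $s_{t-1}=A_{y_t}^{-1}s_t$ for $t=n,\dots,0$. Scale so that $\|s_{-1}\|=\beta$. The prompt $(s_{-1}/\beta,1)$ writes $s_{-1}$ to both heads. For $0\le t<n$, the direction of $s_t$ is within $\pi/(16K)$ of $\varphi_{y_{t+1}}$.

Either allowed perturbation changes the retained state by at most $\delta=3(6K)^{-n-2}$. Along the target, the error in $s_t$ is at most $\gamma^{t+1}\delta$, while $\|s_t\|\ge\beta(\gamma/(6K))^{t+1}$. The relative error is at most $1/(6K)$, so the direction moves by less than $\pi/(16K)$. Adjacent keys are $\pi/(4K)$ apart, so by induction every token is correct.

*Proof for GLA.* On input $(y,b)\in\mathbb R^2$, the two layers update in order:

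$$u\leftarrow(\gamma/K)u+b,\qquad z\leftarrow\gamma z-Kyu.$$

Token $y$ is embedded as $(y,0)$. The logit of $a$ is $az-a(a+1)u/2$. This selects $\lfloor z/u\rfloor$ whenever $u>0$ and $z/u\in(0,K)$ is not an integer.

If $z/u=\theta'$ at the cut, then after step $t$ the ratio is $K^{t+1}(\theta'-\sum_{i=1}^ty_iK^{-i})$. The target is therefore generated whenever $|\theta'-\theta|<K^{-n}/2$, where $\theta=\sum_{i=1}^ny_iK^{-i}+K^{-n}/2$. The prompt $(-\theta/K,1)$ produces $(u,z)=(1,\theta)$. Prompt and state perturbations change the ratio by at most $K\varepsilon/2$ and $\sqrt2\rho/(1-\rho)$, respectively. Both are below $K^{-n}/2$. □

Together with (1), this gives $L_{50}(\rho)=\Theta(\log(1/\rho))$ for both models. The first model also gives equality in (3), with both sides equal to $\log K$.

### 5.2 Reading a whole matrix state

Put $r=\min\{m,d_k,d_v\}$. For a GLA block with bounded writes, Proposition 5.1 of Anonymous (2026) bounds the logarithm of the packing number by

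$$\min\{d_kd_v,\ r(d_k+d_v+1)\}\log(1/\rho)+O(1)$$

as $\rho\to0$. The coefficient can be lowered to $d_r=r(d_k+d_v-r)$, the dimension of the set of rank-$r$ matrices. The next theorem shows that a fixed model can turn all $d_r$ dimensions into output tokens.

**Theorem 5.2 (Two layers attain the memory bound).** *Fix $K,\gamma,m,d_k,d_v$. There is a two-layer GLA model with states of sizes $1\times2$ and $d_k\times d_v$, all gates equal to $\gamma$, uniformly bounded keys and values, and elementary position-wise maps, with the following property. For a constant $c>0$ and all integers $\ell,n\ge1$,*

$$|\mathcal A^{\varepsilon,\rho}_{m,n}|\ge K^{\min\{n,\ d_r\ell\}}\qquad\text{whenever }\varepsilon,\rho\le c\,\ell^{-2}K^{-\ell}.\tag{4}$$

*Its complete state satisfies $\log\mathsf{Pack}_{>\rho}(\mathcal M_m)\le(d_r+2)\log(1/\rho)+O(1)$ as $\rho\to0$. Consequently,*

$$d_r\log_K\frac1\rho-O\Big(\log\log\frac1\rho\Big)\ \le\ L_{50}(\rho)\ \le\ (d_r+2)\log_K\frac1\rho+O(1).\tag{5}$$

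The prompt stores $\ell$ digits in each of $d_r$ matrix entries. The first layer keeps a clock and the value of $\ell$. The second reads the entries in turn and subtracts each printed digit with a rank-one write. Appendix B gives the construction and proof.

When $m\ge\min\{d_k,d_v\}$, we have $d_r=d_kd_v$. The leading term of the plain dimension-and-radius bound for the matrix block is then attained, using two extra scalars.

## 6 Discussion and Conclusion

**How far the joint bound can be improved.** For a fixed model with one GLA layer and otherwise local layers, the 50% frontier stays bounded as precision increases. For two GLA layers with elementary position-wise maps, it can grow at nearly the rate that packing allows. A bound with a smaller leading term for deep GLA models must therefore use more than state dimensions, write ranks, norm bounds and contraction.

**Scope.** These results are asymptotic, and Corollary 4.2 does not apply to the 24-layer checkpoints tested by Anonymous (2026). The constructions use chosen weights and omit output normalization. They tolerate perturbations at the cut, as the definition of accessibility requires, but we make no claim about noise during generation.

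**Future work.** The proof of Theorem 4.1 uses martingale convergence and gives no explicit rate. We do not know whether one diagonal layer always has only polynomially many outputs.

## References

Anonymous. The value of memory in language models: Joint limits on language model expressivity. Submitted to ICLR 2027, 2026.

J. Buzzi. Piecewise isometries have zero topological entropy. *Ergodic Theory and Dynamical Systems*, 21:1371–1377, 2001.

A. Chernikov, D. Galvin, and S. Starchenko. Cutting lemma and Zarankiewicz's problem in distal structures. *Selecta Mathematica*, 26, 2020. arXiv:1612.00908.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. *COLM*, 2024.

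S. Jelassi, D. Brandfonbrener, S. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.

O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.

A. Kozachinskiy, V. Opazo, and F. Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.

B. Kruglikov and M. Rypdal. A piece-wise affine contracting map with positive entropy. *Discrete and Continuous Dynamical Systems*, 16, 2006a. arXiv:math/0504187.

B. Kruglikov and M. Rypdal. Entropy via multiplicity. *Discrete and Continuous Dynamical Systems*, 16, 2006b. arXiv:math/0505019.

W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.

M. Meyer, M. Michelessa, C. Chaux, and V. Y. F. Tan. How many different outputs can a transformer generate? *ICML*, 2026. arXiv:2605.22223.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

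H. Siegelmann and E. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.

P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9:1051–1094, 1996.

S. Yang, B. Wang, Y. Shen, R. Panda, and Y. Kim. Gated linear attention transformers with hardware-efficient training. *ICML*, 2024.

S. Yang, J. Kautz, and A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. *ICLR*, 2025.

## A Proof of the gate-growth bound

### A.1 Cells of a tame function

Let $\Phi(c,\theta)$ be a tame function with finitely many values, where $c$ is a real vector and $\theta\in\mathbb R^D$. Say that $c$ *cuts* a set $\Delta\subseteq\mathbb R^D$ if $\Phi(c,\cdot)$ takes more than one value on $\Delta$. The following lemma is the known distal cell decomposition for o-minimal structures (Chernikov et al., 2020, Section 2). We include the usual proof.

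**Lemma A.1.** *There are integers $k,p$ and tame families $\Delta_i(c_1,\dots,c_k)\subseteq\mathbb R^D$, $1\le i\le p$, with the following property. For every nonempty finite set $C$ and every $\theta$, some $\Delta_i(c_1,\dots,c_k)$ with $c_1,\dots,c_k\in C$ contains $\theta$ and is cut by no element of $C$.*

*Proof.* Let $D=1$. Each $\Phi(c,\cdot)$ has boundedly many points at which it is not locally constant, and the $j$th such point is a tame partial function of $c$. Among these points for $c\in C$, either one equals $\theta$, or $\theta$ lies in an open interval between consecutive ones, possibly unbounded. This point or interval is defined by two elements of $C$.

For $D>1$, write $\theta=(\theta',s)$ with $s\in\mathbb R$. Treating $\theta'$ as a parameter gives finitely many tame families $I_i(\theta',c_1,c_2)\subseteq\mathbb R$ as above. Let $\Psi((c_1,c_2,c_3),\theta')$ list, for each $i$, the set of values of $\Phi(c_3,(\theta',\cdot))$ on $I_i(\theta',c_1,c_2)$. This function is tame and has finitely many values.

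Choose $i,c_1,c_2$ for the point $s$ by the one-dimensional case. Choose $\Delta'\ni\theta'$ by induction, applied to $\Psi$ and $C^3$. The set $\{(\theta'',s'):\theta''\in\Delta',\ s'\in I_i(\theta'',c_1,c_2)\}$ contains $\theta$. For each $c_3\in C$, the function $\Phi(c_3,\cdot)$ takes the same single value on all its fibers. □

We use two consequences.

**Counting.** Apply the lemma to the membership function of a tame family. Any $M$ members of the family then induce at most $p'M^{k'}$ membership patterns, where $p'$ and $k'$ depend only on the family.

**Sampling.** Let $\nu$ be a Borel probability measure and $\delta>0$. Call a set *light* if the points that cut it have $\nu$-measure at most $\delta$. Draw $N$ independent points from $\nu$ and form all $pN^k$ cells that they define. Each cell uses at most $k$ of the points. Conditioning on those points and taking a union bound gives

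$$\Pr(\text{some cell is neither light nor cut by a sample point})\le pN^k(1-\delta)^{N-k}.\tag{6}$$

Outside this event, Lemma A.1 shows that the light cells cover $\mathbb R^D$.

### A.2 A stationary process of outputs

Let $h$ be the left side of (3). Let $X\subseteq\Sigma^{\mathbb Z}$ be the subshift of sequences all of whose finite subwords are generated. It is nonempty by compactness. Write $X_s$ for its set of words of length $s$.

By compactness again, for each $s$ there is $a$ with the following property. Every length-$s$ word that occurs in a generated word with $a$ letters on both sides belongs to $X_s$. Hence $|\mathcal W_n|\le|\Sigma|^{2a+s}|X_s|^{n/s}$, and $X$ has topological entropy $h$. A subshift has an invariant measure whose entropy equals its topological entropy (Walters, 1982, Chapter 8). Let $(Y_t)_{t\in\mathbb Z}$ be the resulting stationary process.

Contraction makes the series

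$$\xi_t=\sum_{s\le t}A_{Y_t}\cdots A_{Y_{s+1}}b_{Y_s}$$

converge, and $\xi_t=A_{Y_t}\xi_{t-1}+b_{Y_t}$. Fix $B\ge1$ and define

$$U_j=(Y_{(j-1)B+1},\dots,Y_{jB}),\qquad Z_j=A_{Y_{jB}}\cdots A_{Y_{(j-1)B+1}},\qquad c_j=(Y_{jB},\xi_{jB}).$$

These sequences are jointly stationary, and $c_j$ is a function of $(U_i)_{i\le j}$. Put $P_0=I$ and $P_j=Z_j\cdots Z_1$.

Let $\Phi((a,\xi),\theta)$ be the first $B$ letters generated from $(a,\xi+\theta)$. We code letters as integers and give $\Phi$ a fixed value when $a$ is not a letter. Then $\Phi$ is tame. For every sequence in $X$ and every $T$, there is $\theta\in\mathbb R^D$ such that

$$U_{j+1}=\Phi(c_j,P_j\theta)\qquad(0\le j<T).\tag{7}$$

Indeed, $Y_0\cdots Y_{TB}$ is a generated word, so some pair $(Y_0,x_0)$ generates $Y_1\cdots Y_{TB}$. Along this run, $x_t-\xi_t=A_{Y_t}(x_{t-1}-\xi_{t-1})$. Take $\theta=x_0-\xi_0$.

### A.3 Revealing the gate products

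Let $\mathcal F_j$ be the σ-algebra generated by $(U_i)_{i\le j}$ and the *entire* sequence $(Z_i)_{i\in\mathbb Z}$. Write $H$ for Shannon entropy and $U_a^b=(U_a,\dots,U_b)$. For $M\ge1$, first reveal $Z_{1-M}^{T+M}$ and then apply the chain rule and stationarity:

$$H(U_1^T)\le(T+2M)\log G_B+MB\log|\Sigma|+T\,H(U_1\mid U_{1-M}^0,Z_{1-M}^{1+M}).$$

Divide by $T$, let $T\to\infty$, and then let $M\to\infty$. This gives

$$Bh\le\log G_B+H(U_1\mid\mathcal F_0).\tag{8}$$

It remains to prove that $H(U_1\mid\mathcal F_0)=0$.

### A.4 Cells adapted to the remote past

Let $\mathcal T=\bigcap_j\mathcal F_j$. This σ-algebra is invariant under the block shift, and every $P_j$ is $\mathcal T$-measurable. Let $\nu_j$ be a regular conditional law of $c_j$ given $\mathcal T$, obtained by shifting $\nu_0$.

Fix $\delta\in(0,1/10)$, and choose $N$ so that the bound in (6) is at most $\delta$. A sample from $\nu_0^{\otimes N}$ can be written as a jointly measurable function of $\mathcal T$ and an independent uniform variable (Kallenberg, 2002, Lemma 3.22). The event in (6) is measurable because cutting is a tame relation. By Fubini's theorem, some fixed value of the uniform variable keeps its probability at most $\delta$. Fix this value and shift the resulting sample to each time $j$.

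We obtain cells $\Delta_{j,\alpha}$, indexed by $\alpha$ in a fixed ordered set of size $pN^k$. Their parameters are $\mathcal T$-measurable, as is their lightness with respect to $\nu_j$. For each $j$, the light cells cover $\mathbb R^D$ with probability at least $1-\delta$.

Let $C_{j,\alpha}$ be the event that $c_j$ cuts $\Delta_{j,\alpha}$. It belongs to $\mathcal F_j$, and $\Pr(C_{j,\alpha}\mid\mathcal T)\le\delta$ whenever the cell is light. For an integer $q\ge1$, put

$$R_j=\sum_\alpha\big|\Pr(C_{j,\alpha}\mid\mathcal F_{j-q})-\Pr(C_{j,\alpha}\mid\mathcal T)\big|.$$

Since $\mathcal F_{-q}$ decreases to $\mathcal T$, reverse martingale convergence lets us fix $q$ with $\mathbb ER_0\le\delta$. By stationarity, $\mathbb ER_j\le\delta$ for every $j$.

### A.5 Few patterns and few cut cells

The *pattern* of $\theta$ is the sequence $\iota=(\iota_0,\dots,\iota_{T-1})$, where $\iota_j$ indexes the first light cell at time $j$ that contains $P_j\theta$. We set $\iota_j=*$ if there is none. Let $\mathcal I$ be the set of patterns of all $\theta\in\mathbb R^D$.

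Once the light cells are specified, whether a given sequence belongs to $\mathcal I$ is a tame condition on the cell parameters and the $P_j$. Thus $\mathcal I$ is $\mathcal T$-measurable. The $TpN^k$ sets $\{\theta:P_j\theta\in\Delta_{j,\alpha}\}$ belong to one tame family, with the entries of $P_j$ among its parameters. The counting bound gives

$$|\mathcal I|\le C'T^{k'},\tag{9}$$

where $C'$ and $k'$ are deterministic and independent of $T$.

Fix a deterministic sequence $\iota$. Let $V_j(\iota)$ be the indicator that $\iota_j\ne*$, that $\Delta_{j,\iota_j}$ is light, and that $c_j$ cuts it. Then $V_j(\iota)$ is $\mathcal F_j$-measurable, and

$$\mathbb E[V_j(\iota)\mid\mathcal F_{j-q}]\le\delta+R_j.\tag{10}$$

Let $Q(\iota)=\sum_{0\le j<T}\big(V_j(\iota)-\mathbb E[V_j(\iota)\mid\mathcal F_{j-q}]\big)$. Grouping indices modulo $q$ writes $Q(\iota)$ as a sum of $q$ martingales, each with at most $T$ increments bounded by one. Since $\mathcal T\subseteq\mathcal F_j$ for all $j$, Azuma's inequality applies conditionally on $\mathcal T$. A union bound over the $\mathcal T$-measurable set $\mathcal I$ yields

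$$\Pr\Big(\max_{\iota\in\mathcal I}Q(\iota)>\delta T\Big)\le C'T^{k'}\,q\,e^{-\delta^2T/(2q^2)}\longrightarrow0.\tag{11}$$

This uniformity is needed because the vector $\theta$ in (7) depends on the whole output.

### A.6 Predicting the output

Let $J$ be the lexicographically first pattern of a vector satisfying (7). It is measurable, again because the existence of such a vector with a given pattern is a tame condition. Let $E_j$ indicate that $J_j=*$ or $V_j(J)=1$, and put $\pi_j=\Pr(E_j=1)$.

We have $\Pr(J_j=*)\le\delta$. By (10), $\sum_jV_j(J)\le\sum_j(\delta+R_j)+Q(J)$. Using (11) and $Q(J)\le T$, we obtain

$$\frac1T\sum_{0\le j<T}\pi_j\le4\delta+o(1).\tag{12}$$

If $E_j=0$, then $\Phi(c_j,\cdot)$ is constant on $\Delta_{j,J_j}$, and by (7) its value there is $U_{j+1}$. This value is determined by $\mathcal F_j$ and $J$. Writing $H_2$ for binary entropy, we therefore have

$$H(U_{j+1}\mid\mathcal F_j,J)\le H_2(\pi_j)+\pi_jB\log|\Sigma|.$$

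Since $J\in\mathcal I$ and $\mathcal I$ is $\mathcal F_0$-measurable, (9) gives $H(J\mid\mathcal F_0)=O(\log T)$. By stationarity and the chain rule,

$$T\,H(U_1\mid\mathcal F_0)=H(U_1^T\mid\mathcal F_0)\le O(\log T)+\sum_{0\le j<T}\big(H_2(\pi_j)+\pi_jB\log|\Sigma|\big).$$

Divide by $T$ and let $T\to\infty$. Concavity of $H_2$ and (12) give

$$H(U_1\mid\mathcal F_0)\le H_2(4\delta)+4\delta B\log|\Sigma|.$$

The left side does not depend on $\delta$, so it is zero. Equation (8) now gives $h\le B^{-1}\log G_B$ for every $B$, which proves Theorem 4.1. □

## B Proof of the two-layer lower bound

Constants in this appendix depend only on $K,\gamma,m,d_k,d_v$.

### B.1 Encoding a target

Exactly $d_r$ matrix positions lie in the first $r$ rows or the first $r$ columns. List them as $(a_j,b_j)$ for $0\le j<d_r$. Put $o_j=2r$ if $a_j=b_j$, and $o_j=0$ otherwise. For a string $y_1\cdots y_{d_r\ell}$, define

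$$z_j=\sum_{i=1}^{\ell}y_{j\ell+i}K^{-i}+\tfrac12K^{-\ell}\in(0,1).$$

Place $o_j+z_j$ at position $(a_j,b_j)$. This fills the upper-left $r\times r$ block $M_{11}$ and the adjacent blocks $M_{12}$ and $M_{21}$. Since $\|M_{11}-2rI\|_{\rm op}\le r$, we have $\|M_{11}^{-1}\|_{\rm op}\le1/r$. Filling the remaining block with $M_{21}M_{11}^{-1}M_{12}$ gives a matrix of rank $r$ whose operator norm is at most a constant $C_0$. Let $S^*$ be this matrix multiplied by

$$\eta=\min\{\gamma^r/C_0,\ 1/(2K)\}.$$

### B.2 The model

An input is a tuple $(f,y,g,k,v)$. Here $f$ and $y$ are scalars, $g\in\mathbb R^2$, $k\in\mathbb R^{d_k}$ and $v\in\mathbb R^{d_v}$. Token $y$ is embedded as $(0,y,0,0,0)$. Every key and value is projected onto the ball of radius two before it is written.

**First layer.** With key and query equal to one, this layer updates $(u,w)\leftarrow\gamma(u,w)+g$. From its output, a position-wise map computes

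$$s=\frac{\log u}{\log\gamma},\qquad L=\frac uw.$$

For $\sigma\in\{s-1,s\}$, it also computes

$$j(\sigma)=\#\{1\le j<d_r:\ jL+\tfrac12<\sigma\},\qquad i(\sigma)=\sigma-j(\sigma)L.$$

If $u\le0$ or $w\le0$, the position-wise maps use $(1,1)$ in place of $(u,w)$.

**Second layer.** The gate is $\gamma$. If $f>1/2$, the layer writes the input's $kv^\top$. Otherwise it writes

$$-\eta\,u\,y\,K^{-i(s-1)}\,e_{a_j}e_{b_j}^\top,\qquad j=j(s-1).\tag{13}$$

**Readout.** Now let $j=j(s)$. The query is $e_{a_j}$, and the final map selects coordinate $b_j$ of the block output to form

$$\zeta=K^{i(s)}\Big(\frac{S_{a_jb_j}}{\eta u}-o_j\Big).\tag{14}$$

If $s>d_rL+1/2$, it uses $\zeta=1/2$ instead. The logit of token $a$ is $a\zeta-a(a+1)/2$, which selects $\lfloor\zeta\rfloor$ for nonintegral $\zeta\in(0,K)$. All these maps are elementary and independent of $\ell$.

### B.3 Robust generation

Write the singular value decomposition $S^*=\sum_{i=0}^{r-1}\sigma_ik_iv_i^\top$. At prompt position $m-i$, supply the key $k_i$ and the value $\sigma_i\gamma^{-i}v_i$. Set $f=1$ at every position and $g=(1,1/\ell)$ at the last one. Set all other coordinates to zero. This prompt lies in $\mathcal P_m$ and produces the state $(1,1/\ell,S^*)$.

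The prompt-to-state map is Lipschitz within distance $1/4$ of this prompt, with a constant independent of the target and of $\ell$. It therefore suffices to treat retained states $(\bar u,\bar w,\bar S)$ within distance $\delta=c'\ell^{-2}K^{-\ell}$ of $(1,1/\ell,S^*)$, for a small constant $c'$.

At step $t$, the first layer holds $(u,w)=\gamma^{t+1}(\bar u,\bar w)$. Hence, uniformly in $t$,

$$s=t+1+O(\delta),\qquad |L-\ell|\le4\ell^2\delta.$$

For the unperturbed state, every comparison of $s$ or $s-1$ with $jL+1/2$ has margin at least $1/2$. For small $c'$, all these comparisons are unchanged. Thus, if $\sigma\in\{s-1,s\}$ has unperturbed value $j\ell+i$ with $0\le j<d_r$ and $1\le i\le\ell$, then $j(\sigma)=j$ and $i(\sigma)=i+O(\ell^2\delta)$. The delimiter writes zero. Every later write (13) has norm at most $2\eta K\le1$, so the projection has no effect.

Suppose $y_1,\dots,y_t$ have been generated correctly, and write $t+1=j\ell+i\le d_r\ell$ with $1\le i\le\ell$. Each write decays at the same rate as $u$. The bracket in (14) therefore equals

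$$\frac{\bar S_{a_jb_j}}{\eta\bar u}-o_j-\sum_{i'=1}^{i-1}y_{j\ell+i'}K^{-i'+O(\ell^2\delta)}=\Big(z_j-\sum_{i'=1}^{i-1}y_{j\ell+i'}K^{-i'}\Big)+O(\ell^2\delta).$$

Here we used $\sum_{i'}y_{j\ell+i'}K^{-i'}\le1$. Call the term in parentheses $\tau$. By the definition of $z_j$,

$$y_{t+1}K^{-i}+\tfrac12K^{-\ell}\ \le\ \tau\ \le\ (y_{t+1}+1)K^{-i}-\tfrac12K^{-\ell}.$$

Since $0<\tau\le1$, we have $\zeta=K^i(\tau+O(\ell^2\delta))$. For small $c'$, the error term is below $K^{-\ell}/2$. Hence $y_{t+1}<\zeta<y_{t+1}+1$, and the next token is correct.

After $d_r\ell$ tokens, the model emits only zeros. Every string of length $d_r\ell$, followed by zeros, is therefore generated robustly. Taking prefixes of length $n$ proves (4).

### B.4 The matching upper bound

After any prompt, $(u,w)$ is bounded and $S$ is a bounded matrix of rank at most $r$. Choose a basis matrix for an $r$-dimensional space containing the columns of $S$. Let $I$ be a set of $r$ rows whose determinant has the largest absolute value, and change basis so that these rows form the identity. By Cramer's rule, the resulting matrix $X$ has entries in $[-1,1]$. Moreover $S=XS_I$, where $S_I$ consists of the rows of $S$ indexed by $I$.

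The pair $(X,S_I)$ has $r(d_k-r)+rd_v=d_r$ free entries. Hence $\mathcal M_m$ lies in finitely many Lipschitz images of bounded subsets of $\mathbb R^{d_r+2}$, and $\mathsf{Pack}_{>\rho}(\mathcal M_m)=O(\rho^{-d_r-2})$.

The upper bound in (5) now follows from (1). For the lower bound, take $\varepsilon=\rho$ and the largest $\ell$ allowed in (4), which is $\log_K(1/\rho)-O(\log\log(1/\rho))$. This proves Theorem 5.2. □
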